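# The Backlog Cost of Binary Offloading in Homogeneous Fog Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Fog Node with $R$ antennas can receive from at most $R$ wireless devices in a time slot. Relaxing this limit to time sharing leaves the per-slot scheduling optimum unchanged. We show that the limit nevertheless has a cost in backlog, and we determine that cost. Assume nonnegative concave utilities and link rates at most $c$. Any time-shared policy with bounded queues can be converted online into a binary policy that keeps a fraction $1-1/V$ of its utility-power efficiency and enlarges the buffers by $O(c(\sqrt{V/R}+\log V))$. The constant is independent of the network size and the channel statistics. On a ring with two-valued i.i.d. gains, time sharing is optimal with constant buffers, yet every online policy of this efficiency that obeys the antenna limit has average backlog $\Omega(c\sqrt{V/R})$. The worst-case cost is therefore $\Theta(c\sqrt{V/R})$ for $R\le V/\log^2V$. For static networks with fixed $R$, the best trade-off valid at every network size is $[1/V,\Theta(\log V)]$.

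## I. Introduction

In fog computing, wireless devices (WDs) send their tasks to nearby Fog Nodes. A scheduler saves power by waiting for good channels and by running processors at steady speeds. Both require buffers, so efficiency is paid for in backlog.

Ebadi and Shah-Mansouri [1] study this trade-off for utility per unit of power. They obtain an efficiency gap $O(1/V)$ with backlog $O(V)$. Their Theorem 2 states that the per-slot offloading problem has a binary optimum, which lets them replace the antenna limit by a linear constraint. That statement concerns one slot. Over many slots, binary decisions deliver data in lumps, and the antenna limit couples the lumps at distant nodes. We ask how much backlog this forces on every scheduler.

Earlier lower bounds, such as the square-root law of Berry and Gallager [2] and the logarithmic law of Neely [3], come from random traffic or channels. They do not isolate the cost of binary decisions. The closest work concerns lossless emulation of fluid schedules. For crossbar switches, Rosenblum, Goemans and Tarokh [4] prove upper and lower bounds on the extra buffer that are quadratic and linear in the number of ports. The emulation error of Shah, Walton and Zhong [5] also grows with the network. Rounding of a single matching with a small loss is studied in [6], but it does not bound errors over an infinite horizon.

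Our contributions are the following.

- We round any bounded-buffer, bounded-rate time-shared policy online, with relative loss $1/V$ and extra buffer $O(\sqrt{V/R}+\log V)$ in units of the peak rate. The main new tool is a decomposition of a bipartite graph into short paths and cycles whose ends are concentrated on few Fog Nodes.
- We prove a matching $\Omega(\sqrt{V/R})$ lower bound on average backlog, in a network where time sharing needs only constant buffers.
- For static networks with fixed $R$, we reduce the $O(V)$ backlog of [1] to $O(\log V)$, uniformly in the network size, and show that this is optimal.

The lower bounds use linear utilities and networks that grow with $V$. Their states are i.i.d., as in the analysis of [1], but their gains are not Rayleigh distributed.

Sections II and III give the model and the problem. Section IV develops the algorithm, and Section V states its guarantees. Section VI constructs the worst-case networks, and Section VII concludes. Throughout, $V\ge2$, and $K$ denotes a positive absolute constant that may change between occurrences.

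## II. System Model

We follow [1]. There is a set $N$ of WDs, a set $M$ of identical Fog Nodes, and a set $E\subseteq N\times M$ of links. Gains and arrivals are not affected by the scheduler. A *policy* may be randomized. It observes the past and the current slot, but not the future.

### A. Execution Model

Fog Node $j$ chooses a service rate $\mu_j(t)\in[0,\mu^{max}]$ and consumes power $\kappa\mu_j(t)^3$.

### B. Offloading and Transmission Model

Link $e$ has gain $G_e(t)$ and power $P_e(t)\in[0,P_e^{max}]$. In suitable units its rate is $C_e(t)=\ln(1+G_e(t)P_e(t))$. The offloading fractions $\alpha_e(t)\ge0$ satisfy

$$\sum_{e\ni i}\alpha_e(t)\le1\quad(i\in N),\qquad \#\{e\ni j:\alpha_e(t)>0\}\le R\quad(j\in M).\tag{1}$$

A policy is *binary* if every $\alpha_e(t)$ is 0 or 1.

### C. Queueing Model

WD $i$ admits $a_i(t)\in[0,A_i(t)]$, where the arrivals $A_i(t)$ are bounded. Link $e$ carries $d_e(t)\in[0,\alpha_e(t)C_e(t)]$, subject to $\sum_{e\ni i}d_e(t)\le S_i(t)$. The queues start empty and obey

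$$S_i(t+1)=S_i(t)-\sum_{e\ni i}d_e(t)+a_i(t),\qquad Q_j(t+1)=[Q_j(t)-\mu_j(t)]^++\sum_{e\ni j}d_e(t).\tag{2}$$

For binary decisions with $d_e=\alpha_e\min\{C_e,S_i\}$, these are the dynamics of [1]. We use the form (2) so that data is also conserved under fractional decisions.

## III. Performance Metrics and Problem Formulation

A bar denotes the expected average over slots $0,\dots,T-1$. The utilities $U_i$ are continuous, nonnegative, nondecreasing and concave. Let $C_0>0$ be the power of the Fog Control Node, and put $P^{tot}=\sum_eP_e+\sum_j\kappa\mu_j^3$. The efficiency and the average backlog are

$$\eta=\liminf_{T\to\infty}\frac{\sum_iU_i(\overline{a_i})}{\overline{P^{tot}}+C_0},\qquad D=\limsup_{T\to\infty}\left(\frac{\sum_j\overline{Q_j}}{|M|}+\frac{\sum_i\overline{S_i}}{|N|}\right).$$

Let $\eta^*$ be the supremum of $\eta$ over policies with $D<\infty$. A policy has *buffer* $B$ if no queue ever exceeds $B$, in which case $D\le2B$. It has *peak rate* $c$ if $C_e(t)\le c$ always.

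A *time-shared policy* replaces the second constraint in (1) by $\sum_{e\ni j}\alpha_e\le R$, which is constraint (23b) of [1]. It pays only $\alpha_eP_e$ for link $e$.

The *cost of binary offloading*, $H^*(V,R)$, is the infimum of the numbers $h$ with the following property. In every network with $R$ antennas per Fog Node, and for every time-shared policy with efficiency $\hat\eta$, buffer $B$ and peak rate $c$, some binary policy has efficiency at least $(1-1/V)\hat\eta$ and buffer $B+ch$. Our problem is to determine $H^*$.

## IV. Online Rounding Algorithm

The Fog Control Node simulates the time-shared policy on separate virtual queues and rounds its decisions. Rounding proceeds one binary digit at a time [7], along alternating paths and cycles [8].

A long path moves many queues with a single choice of sign, which makes those queues hard to balance. Cutting the path may overload the antennas at the cut. We therefore place all cuts at a few Fog Nodes, called *hubs*, and choose signs so that the overloads at each hub nearly cancel.

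### A. Hub Selection

***Lemma 1:*** Let $m\ge32$ be a power of two and let $E'\subseteq E$. There is a random set of hubs in $M$, together with a partition of $E'$ into simple paths and cycles, called *pieces*, such that:

1. each Fog Node is a hub with probability at most $64/m$;
2. each piece has at most $11m$ nodes;
3. each node other than a hub is an end of at most one piece.

Proof: See Appendix A. □

These bounds do not depend on the node degrees. This is what avoids a logarithmic loss in $R$.

### B. Sign Selection

***Lemma 2:*** Let $(f_r,g_r)$, $r=1,2,\dots$, be a fixed sequence of pairs of vectors. Suppose that $f_r$ has at most $\rho$ nonzero entries, all in $[-1,1]$, and that $\|g_r\|_2^2\le2$. A randomized online procedure outputs $s_r\in\{-1,0,1\}$ with $\mathbb Es_r=0$ and $\Pr\{s_r=0\}\le Ke^{-\sqrt\rho/2}$. For every interval $I$ of indices and every coordinate $j$,

$$\Big\|\sum_{r\in I}s_rf_r\Big\|_\infty\le K\sqrt\rho\ \text{ always},\qquad \mathbb E\Big|\sum_{r\in I}s_rg_r(j)\Big|\le12.$$

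Proof: See Appendix B. □

The procedure adapts the walk of Altschuler and Tikhomirov [9], which combines the bounded Metropolis walk of Smirnov and Vershynin [10] with the three-walk coupling of Aden-Ali [11]. We add Gaussian coordinates for the antenna counts. We also allow the output 0, so that the first bound holds for all time.

### C. Rounding the Offloading Decisions

Give each node $v$ a positive integer capacity $b_v$, equal to $b$ at every Fog Node. In round $t$ we receive weights $c_e(t)\in[0,1]$ and values $x_e(t)\ge0$ with $\sum_{e\ni v}x_e(t)\le b_v$.

Let $m$ be the least power of two above $K(V/b+\log^2V)$, for a sufficiently large $K$. Each level $l\ge1$ has its own copy of the procedure of Lemma 2, with $\rho=11\cdot2^lm$, which keeps its state between rounds. A round has three steps.

1. Round each $x_e$ down to a dyadic rational, losing at most a fraction $1/(3V)$.
2. Process the levels $l$ from the finest binary digit present down to $l=1$. Apply Lemma 1, with parameter $2^lm$ and fresh randomness, to the links for which $2^lx_e$ is odd. For each piece, label its links alternately by $\chi_e=\pm1$, and submit the vectors
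$$f(v)=\sum_{e\ni v}\chi_ec_e,\qquad g(v)=\sum_{e\ni v}\chi_e$$
to the procedure of level $l$. The sums run over the piece. If the output $s$ is nonzero, add $2^{-l}s\chi_e$ to each $x_e$ in the piece. Otherwise subtract $2^{-l}$ from each.
3. The values are now integers. If Fog Node $j$ exceeds its capacity by $o_j>0$ units, delete $o_j$ of its units uniformly at random. Call the result $X(t)$.

***Lemma 3:*** For every fixed input sequence, $X(t)$ respects all capacities and $(1-1/V)x_e(t)\le\mathbb EX_e(t)\le x_e(t)$. For every node $v$ and every interval $I$ of rounds, we always have

$$\sum_{t\in I}\sum_{e\ni v}c_e(t)\big(X_e(t)-x_e(t)\big)\le K\big(\sqrt{V/b}+\log V\big).\tag{3}$$

Proof: See Appendix C. □

### D. Power, Clock Rate and Admission

Hats denote quantities of the simulated policy. Apply the rounding to $x=\hat\alpha$, with capacities 1 at WDs and $R$ at Fog Nodes. Use the weights $\hat d_e/(c\hat\alpha_e)$, or 0 when $\hat\alpha_e=0$.

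A selected link transmits at rate $\hat d_e/\hat\alpha_e$, which needs power at most $\hat P_e$. As in [1], it sends dummy data if its queue runs out. Other links are silent. Fog Node $j$ uses the rate $\hat\mu_j$. WD $i$ admits as much of $\hat a_i$ as fits in a buffer of size $B+H$, with $H$ given below.

## V. Long-Term Performance Analysis

The guarantee improves when the time-shared decisions change slowly. Let $W$ be a power of two. A policy is *$W$-steady* if $(\alpha,P,d)$ is constant on each block of slots $[kW,(k+1)W)$. Every policy is 1-steady.

***Theorem 1:*** Suppose a $W$-steady time-shared policy has efficiency $\hat\eta$, buffer $B$ and peak rate $c$. Then some binary policy has efficiency at least $(1-1/V)\hat\eta$ and buffer $B+H$, where

$$H=Kc\left(\sqrt{\frac V{RW}}+\log V\right).\tag{4}$$

Proof: See Appendix D. □

Neither stationarity nor a Slater condition is needed. The theorem bounds only the additional buffer, and $B$ may itself have to grow for the reasons found in [2], [3]. When gains and arrivals are constant, it does not.

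***Theorem 2:*** Suppose gains and arrivals are constant in time and every link has rate at most $c$ at full power. Then some binary policy has $\eta\ge(1-1/V)\eta^*$ and buffer $c(R+K\log V)$.

Proof: See Appendix E. □

## VI. Evaluation on Worst-Case Networks

Both networks consist of $n$ cells. Cell $k$ contains the path

$$u_{k-1}\;-\;F_k\;-\;w_k\;-\;F_k'\;-\;u_k,$$

where $F_k,F_k'$ are Fog Nodes and the other three nodes are WDs. Each Fog Node also has $R-1$ *private* WDs, linked only to it.

Every link has $P_e^{max}=1/4$. We specify its gain through its full-power rate $c_e$, so that $G_e=4(\exp(c_e)-1)$. Private links have $c_e=1/R$. The four path links have, in order, the rates

$$1-\frac{\xi_k(1-p_k)}8,\qquad1+\frac{\xi_kp_k}8,\qquad1+\frac{\xi_k(1-p_k)}8,\qquad1-\frac{\xi_kp_k}8.$$

- In the *ring*, $u_0=u_n$ and $p_k=1/2$. The $\xi_k(t)$ are uniform signs, independent over cells and slots.
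- In the *line*, $u_0\ne u_n$, $p_k=1-k/n$ and $\xi_k=1$. This network is static.

All arrivals equal 2. The utilities are $U_i(a)=(1+\lambda_i)a$, with $\lambda_i=2R$ for private WDs and $\lambda_i=1$ otherwise. The remaining parameters are

$$\mu^*=2-\frac1R,\quad\kappa=\frac1{3(\mu^*)^2},\quad\mu^{max}=4,\quad C_0=n\left(\frac32+\frac72(R-1)+\frac43\mu^*\right).$$

A cell is in *mode 1* if it uses its first and third path links, and in *mode 0* if it uses the other two. Mixing the modes in proportions $p_k$ and $1-p_k$, with all private links on, gives each Fog Node the constant load $\mu^*$. The next lemma shows that an efficient policy obeying (1) must almost always choose one mode, and that neighboring cells cannot choose freely. From now on, $Q_k$ denotes the queue of $F_k'$.

***Lemma 4:*** In both networks $\eta^*=1$, and a time-shared policy attains efficiency 1 with buffer 2 and peak rate $9/8$.

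For any policy with $D<\infty$ and $\eta\ge1-1/V$, there are random variables $L_k(t)\ge0$, $\sigma_k(t)\in\{0,1\}$ and $r_k(t)$ such that:

1. $\frac1n\sum_k\overline{L_k}\le KR/V$ for arbitrarily large horizons $T$;
2. if $\sigma_k(t)=0$ and $\sigma_{k+1}(t)=1$, then $L_k(t)\ge1/16$;
3. $Q_k(t+1)-Q_k(t)=\frac18\xi_k(t)(\sigma_k(t)-p_k)+r_k(t)$, with $r_k(t)^2\le KL_k(t)$.

Proof: See Appendix F. □

***Theorem 3:*** Let $1\le R\le V$.

*1) On the ring with $n\ge V$ cells, every policy with $\eta\ge(1-1/V)\eta^*$ satisfies*
$$D\ge K^{-1}\sqrt{V/R}-2.\tag{5}$$

*2) On the line with a suitable $n=O(\sqrt{V/R})$, every such policy satisfies*
$$D\ge K^{-1}\log(V/R)-K.\tag{6}$$

Proof: See Appendix G. □

Both bounds allow fractional decisions satisfying (1) and full knowledge of the statistics. Theorem 1 and (5) give

$$H^*(V,R)=\Theta\big(\sqrt{V/R}\big)\qquad\text{as }V\to\infty,\ \text{uniformly for }1\le R\le V/\log^2V.$$

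By (6), Theorem 2 has the optimal order for fixed $R$, and the logarithm in (4) cannot be removed for general $W$.

## VII. Conclusions

Binary offloading is optimal within a slot, but it has a definite cost in backlog. At relative efficiency loss $1/V$, the worst-case cost is of order $\sqrt{V/R}$ peak-rate transmissions when $R\le V/\log^2V$. For static networks with fixed $R$ it is of order $\log V$. We have not optimized the constants, nor determined the exact order for larger $R$ or for intermediate $W$.

## VIII. Appendix

### A. Proof of Lemma 1

Remove simple cycles from $E'$ until a forest remains, and then repeatedly remove leaf-to-leaf paths. Each node is an end of at most one of these paths. A *visit* is an occurrence of a Fog Node on one of the cycles or in the interior of one of the paths. Along each path or cycle, group consecutive visits into *segments* of $m$ visits, leaving fewer than $m$ ungrouped. The visits of a segment belong to distinct nodes.

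*Choosing hubs.* Initially all visits in segments are *live*. For $k=1,2,\dots$, put $m_k=m/2^{k+2}$ and perform the following stage. Stop after the stage with $m_k=4$.

- Each node with a live visit becomes a hub independently with probability $4/m_k$.
- A live visit is *inner* if its segment has at least $m_k$ live visits on each side of it. An inner visit *succeeds* if, on each side, the nearest $m_k$ live visits include a hub.
- If at least half of the inner visits of a node succeed, all its inner visits become *covered*. Charge them to its successful visits, at most two to each.
- Covered visits and non-inner visits cease to be live.

Given the earlier stages, an inner visit fails with probability at most $2e^{-4}<1/8$. By Markov's inequality, a node retains a live visit with probability at most $1/4$. It therefore becomes a hub with probability at most $\sum_k4^{-(k-1)}\cdot4/m_k\le64/m$.

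In the last stage every inner visit succeeds, so no live visit remains. A segment loses at most $\sum_k2m_k\le m/2$ visits for being non-inner. Hence every segment has at least $m/2$ covered visits.

*Serving segments without hubs.* A *token* is the subpath between two consecutive hub visits of one segment. It has at most $2m$ links. A successful visit at a non-hub node lies in the interior of exactly one token.

The interior of a token contains at most $m_k$ successful visits of stage $k$, because the first of them has a hub among the next $m_k$ visits that were then live. So this interior receives at most $2\sum_km_k\le m/2$ charges. Each hub-free segment sends at least $m/2$ charges to token interiors. By Hall's theorem, the hub-free segments can be assigned distinct tokens, each passing through the node of a chosen visit of its segment.

*Forming pieces.* Cut the paths and cycles at all hub visits and all chosen visits. Every segment is cut, so each resulting part has fewer than $3m$ interior visits and at most $6m$ links. Each token is one of these parts.

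At each chosen visit, split the assigned token at that node and attach one half to each of the two loose ends. Both ends now lie at hubs. We obtain edge-disjoint trails with at most $10m$ links, whose only non-hub ends are the original path ends. Finally, split each trail into simple cycles and at most one simple path with the same ends.

### B. Proof of Lemma 2

Let $\psi(y)=(1-y)^{-2}+(1+y)^{-2}$, and let $Y$ have density proportional to $e^{-\psi}$ on $(-1,1)$. Put $K_0=\mathbb E[\psi(Y)^2e^{\psi(Y)/2}]<\infty$ and $\beta=\sqrt{192(K_0+1)\rho}$.

Let $\pi$ be the product density whose $f$-coordinates are distributed as $\beta Y$ and whose $g$-coordinates are $\mathcal N(0,4)$. On input $h=(f,g)$, a walk at $z$ moves to $z\pm h$ with probabilities

$$p^\pm=\tfrac13\min\{1,\pi(z\pm h)/\pi(z)\},$$

and otherwise stays. By detailed balance the law $\pi$ is preserved, and under it $\mathbb Ep^+=\mathbb Ep^-$. Call $z$ *good* if $p^++p^-\ge1/3$.

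*Most states are good.* Let $\psi_v=\psi(z_v/\beta)$ for $v$ in the support of $f$. A union bound gives $\Pr\{\max_v\psi_v>\sqrt\rho\}\le K\rho e^{-\sqrt\rho}$. From $e^x\le1+xe^x$,

$$\mathbb E\big[e^{\psi_v^2/(2\sqrt\rho)};\ \psi_v\le\sqrt\rho\big]\le e^{K_0/(2\sqrt\rho)}.$$

Independence and Markov's inequality show that, outside an event of probability $Ke^{-\sqrt\rho/2}$, both $\max_v\psi_v\le\sqrt\rho$ and $\sum_v\psi_v^2\le(K_0+1)\rho$ hold.

In that case $1-|z_v|/\beta\ge\rho^{-1/4}\ge2/\beta$. Hence $\psi''\le96\psi_v^2$ within distance $1/\beta$ of $z_v/\beta$, and

$$\ln\frac{\pi(z)^2}{\pi(z+h)\pi(z-h)}\le\frac{96\sum_v\psi_v^2}{\beta^2}+\frac{\|g\|_2^2}4\le1.$$

The two ratios $\pi(z\pm h)/\pi(z)$ then sum to at least $2e^{-1/2}>1$, so $z$ is good.

*Coupling.* Run three walks, each started from $\pi$, with step signs $\delta_1,\delta_2,\delta_3\in\{-1,0,1\}$. Output $s=\delta_1+\delta_2+\delta_3$.

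If all three states are good, we use the coupling of [11], whose construction we recall. Define $q\in[0,1/2]$ by $\sum_i(p_i^++p_i^-)=1+2q$. Since $1/3\le p_i^++p_i^-\le2/3$ for each $i$, we have $q\le p_i^++p_i^-$. So the intervals $[(q-p_i^-)^+,\min\{q,p_i^+\}]$ are nonempty. Since $\sum_ip_i^\pm\ge2q$, their upper ends sum to at least $q$ and their lower ends to at most $2q$. Choose points $\theta_i$ in them with sum in $[q,2q]$.

If $q>0$, then $\theta/q$ is a mixture of the six nonconstant vectors in $\{0,1\}^3$. With probability $q$, move all three walks according to this mixture, reading 1 as $+$ and 0 as $-$. The remaining masses $p_i^+-\theta_i$ and $p_i^--q+\theta_i$ total $1-q$. Use them to move one walk alone. Then $s=\pm1$.

If some state is not good, choose $i$ uniformly. Set $\delta_i=1$ with probability $3p_i^+$ and $\delta_{i+1}=-1$ with probability $3p_{i+1}^-$, with indices modulo 3. All other signs are zero, so $|s|\le1$.

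Both couplings have the correct marginals, so each walk always has law $\pi$. This gives the claims on $\mathbb Es_r$ and $\Pr\{s_r=0\}$. The sum $\sum_{r\in I}s_r(f_r,g_r)$ is the total displacement of the three walks. Its $f$-coordinates are at most $6\beta$ in absolute value, and its $g$-coordinates have mean absolute value at most $6\cdot2$.

### C. Proof of Lemma 3

Let $x^{(l)}$ be the vector just before level $l$, and let $x^{(0)}$ be the vector before step 3. The entries of $x^{(l)}$ are nonnegative multiples of $2^{-l}$, and $x^{(l-1)}\le2x^{(l)}$.

Let $\mathcal F_l$ contain the randomness of all levels above $l$ in all rounds. Given $\mathcal F_l$ and the decompositions of level $l$, the whole input sequence of procedure $l$ is fixed, so Lemma 2 applies. Consequently

$$(1-Ke^{-l\sqrt m})\,x_e^{(l)}\le\mathbb E[x_e^{(l-1)}\mid\mathcal F_l]\le x_e^{(l)}.\tag{7}$$

*Loads.* At level $l$, the change of a link in a piece is at most $2^{-l}s\chi_e$. Steps 1 and 3 only decrease values. The left side of (3) is therefore at most $\sum_l2^{-l}K\sqrt{2^lm}\le K\sqrt m$.

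*Capacities.* Call $\sum_{e\ni v}x_e$ the *count* of $v$. If $v$ is not a hub at level $l$, its count can rise only when it is the end of a piece. It then has odd degree among the links being rounded, so its count is an odd multiple of $2^{-l}$ and rises by at most $2^{-l}$. The ceiling of the count does not increase. WDs are never hubs, so their capacities hold. Step 3 enforces the other capacities.

*Loss.* Fix a link $e$ with Fog Node $j$. Let $\Gamma_l$ be the sum of $s\,g(j)$ over the pieces of level $l$ in this round. The count of $j$ rises by at most $2^{-l}|\Gamma_l|$ at that level, so

$$o_j\le\sum_l\mathbf 1\{j\text{ is a hub at level }l\}(1+|\Gamma_l|).$$

The $l$-th term is $\mathcal F_{l-1}$-measurable. Its mean given $\mathcal F_l$ is at most $13\cdot64/(2^lm)$. By (7), $\mathbb E[x_e^{(0)}\mid\mathcal F_{l-1}]\le x_e^{(l-1)}\le2x_e^{(l)}$. Hence

$$\mathbb E[x_e^{(0)}o_j]\le\sum_l\frac K{2^lm}\,\mathbb Ex_e^{(l)}\le\frac{Kx_e}m.$$

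Step 3 deletes each unit with probability at most $o_j/b$. The total relative loss is thus at most $1/(3V)+Ke^{-\sqrt m}+K/(mb)\le1/V$. The bound $\mathbb EX_e\le x_e$ follows from (7).

### D. Proof of Theorem 1

Condition on the gains, the arrivals and the randomness of the simulated policy. Its decisions then form a fixed sequence. Let $\hat\ell_v(t)=\sum_{e\ni v}\hat d_e(t)$, and let $\ell_v(t)$ be the total rate of the selected links at $v$. We first arrange that

$$\sum_{t\in I}\big(\ell_v(t)-\hat\ell_v(t)\big)\le H\quad\text{for all nodes }v\text{ and intervals }I.\tag{8}$$

For $W=1$ this is Lemma 3.

*Blocks.* For larger $W$ we may assume $W<2V$, by subdividing blocks. Apply Lemma 3 once per block to $W\hat\alpha$, with capacities $W$ and $RW$. This gives $X_e$ copies of each link, which we distribute over the block by recursive Euler splitting [12].

At each node, sort the incident copies by decreasing rate and pair consecutive ones. Each copy has at most one partner at each end, so the copies can be two-colored with partners colored differently. At every node the two colors differ by at most one copy and by at most $c$ in total rate. Assign the colors to the two halves of the block and repeat. The resulting slots satisfy (1).

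The load of any dyadic sub-block exceeds its proportional share of the block load by at most $c(1/2+1/4+\cdots)=c$. An interval consists of whole blocks and at most two partial blocks, each a union of $O(\log V)$ dyadic sub-blocks. Together with (3), this gives (8).

*Buffers.* The WD buffers are bounded by construction. Unrolling (2) expresses $Q_j(t)$ as the maximum, over $s<t$, of the input in $[s,t)$ minus the offered service in $(s,t)$. Hence (8) gives $Q_j(t)\le\hat Q_j(t)+H$.

*Throughput.* Fix a WD and let $z(t)=[\ell(t)-S(t)]^+$ be its dummy data. Suppose $z(t)>0$. Let $s\le t$ be the largest index with $a(s-1)<\hat a(s-1)$, or $s=0$ if there is none. Subtracting the two queue recursions, and using $\hat\ell(t)\le\hat S(t)$ and (8), gives

$$\sum_{k=s}^tz(k)\le H-\big(S(s)-\hat S(s)\big).$$

If $s>0$, then $S(s)=B+H$ and the right side is at most zero, a contradiction. So $s=0$, and the total dummy data never exceeds $H$.

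Lemma 3 now gives $\overline{a_i}\ge(1-1/V)\overline{\hat a_i}-o(1)$. It also shows that the average power is at most the simulated one plus $o(1)$. Concavity and $U_i(0)\ge0$ give $U_i((1-1/V)a)\ge(1-1/V)U_i(a)$, and the efficiency bound follows by continuity.

### E. Proof of Theorem 2

Consider the tuples $(\alpha,p,d,a,\mu)$ that satisfy the time-shared constraints on $\alpha$, the bounds on $a$ and $\mu$, and

$$0\le p_e\le\alpha_eP_e^{max},\qquad0\le d_e\le\alpha_e\ln(1+G_ep_e/\alpha_e).$$

The last expression is read as zero at $\alpha_e=0$. This set is compact and convex. It contains $(\alpha,\alpha P,d,a,\mu)$ for every slot of every policy.

A policy with $D<\infty$ has bounded expected backlog along some sequence of horizons. A limit point of its averaged tuples along that sequence satisfies $a_i=\sum_{e\ni i}d_e$ and $\mu_j\ge\sum_{e\ni j}d_e$. By Jensen's inequality, the efficiency of this tuple is at least that of the policy. So the best tuple satisfying these flow conditions has efficiency at least $\eta^*$.

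Take a power of two $W\ge V$. Load $a_i$ into each WD during an initial idle block, and then repeat the best tuple forever. This is a $W$-steady time-shared policy with buffer $Rc$. Apply Theorem 1.

### F. Proof of Lemma 4

Put $b_v=1$ at WDs and $b_v=R$ at Fog Nodes, and write $\alpha(v)=\sum_{e\ni v}\alpha_e$. Let $\lambda_e$ be the value $\lambda_i$ of the WD on $e$.

*Prices.* Set $y(u_k)=1/4$ on the ring and $y(u_k)=0$ on the line. Set $y(w_k)=y(u_k)+\xi_k/8$. Define the other prices by requiring

$$y(i)+y(j)=\lambda_ec_e-\tfrac14\quad\text{for every link }e=(i,j).$$

This is consistent, because at each Fog Node the link to $w_k$ exceeds the other path link in rate by $\xi_k/8$. All prices other than $y(u_k)$ are at least $1/8$, and $\sum_vb_vy(v)=n(\frac32+\frac72(R-1))$.

*A bound for one slot.* The slope of $\lambda_eC_e$ at full power is $4\lambda_e(1-\exp(-c_e))\ge2$. By concavity, $\frac14-P_e\le\lambda_e(c_e-C_e)/2$. Therefore

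$$\lambda_ed_e-P_e\le\lambda_ed_e-\alpha_eP_e\le\alpha_e\big(\lambda_ec_e-\tfrac14\big)-\tfrac12(\alpha_ec_e-d_e).$$

For the executed amount $\nu_j=\min\{Q_j,\mu_j\}$,

$$\nu_j-\kappa\mu_j^3\le\tfrac23\mu^*-\kappa(\nu_j-\mu^*)^2(\nu_j+2\mu^*)\le\tfrac23\mu^*-\tfrac13(\nu_j-\mu^*)^2.$$

Define

$$L_k=\tfrac18\sum_v\big(b_v-\alpha(v)\big)+\tfrac12\sum_e(\alpha_ec_e-d_e)+\tfrac13\sum_j(\nu_j-\mu^*)^2.$$

The sums run over cell $k$, including its private WDs and links, but the first sum omits $u_{k-1}$ and $u_k$. Every term is nonnegative. Adding the inequalities gives

$$\sum_e\lambda_ed_e+\sum_j\nu_j\le P^{tot}+C_0-\sum_kL_k.\tag{9}$$

Along horizons with bounded expected backlog, the average of the left side is $\sum_iU_i(\overline{a_i})-o(1)$. Hence $\eta^*\le1$. Since $P^{tot}+C_0\le KnR$, property 1 also follows.

*Time sharing.* Use all private links, and mix modes 1 and 0 in proportions $p_k$ and $1-p_k$, at full power. This is feasible since $1-p_k+p_{k+1}\le1$. Refill each WD to 2 and serve at rate $\mu^*$. After the first two slots, (9) holds with equality and $L_k=0$ for the time-shared power. This policy has efficiency 1 and buffer 2. Theorem 1 then gives $\eta^*=1$.

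*Modes.* Suppose $L_k<1/16$, so that the slacks $b_v-\alpha(v)$ in $L_k$ total less than $1/2$. All private links of the cell are then active. By (1), each of its Fog Nodes has exactly one active path link, and that link has $\alpha_e>1/2$. Since $1/2<\alpha(w_k)\le1$, exactly one of these two links meets $w_k$. So the cell is in one of the two modes, which we call $\sigma_k$. The input to $F_k'$ is within $11L_k$ of $\mu^*+\xi_k(\sigma_k-p_k)/8$, and its executed amount is within $\sqrt{3L_k}$ of $\mu^*$. This gives property 3.

If $L_k\ge1/16$, put $\sigma_k=0$. Property 3 holds because $Q_k$ changes by at most 4 per slot.

Finally, suppose $\sigma_k=0$, $\sigma_{k+1}=1$ and $L_k<1/16$. Then both links of $u_k$ have $\alpha_e>1/2$, contrary to (1). This proves property 2.

### G. Proof of Theorem 3

Assume $D<\infty$ and put $\varepsilon=R/V$. Fix a large horizon as in property 1 of Lemma 4.

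*1) The ring.* Put $\tau_k=2\sigma_k-1$, and let $J$ be the number of sign changes of $\tau$ around the ring. Changes in the two directions are equally numerous. Property 2 therefore gives $J\le32\sum_kL_k$, so $\overline J\le Kn\varepsilon$.

Let $\Lambda=2D+4$, $\phi(q)=\Lambda^2e^{-q/\Lambda}$ and $\zeta_k=\phi'(Q_k(t))$. Then $|\zeta_k|\le\Lambda$. Since the policy is online, the vector $\zeta$ is independent of $\xi(t)$.

Scan the terms $\zeta_k\xi_k$ in order. Close a group whenever its sum reaches $h=\Lambda/\sqrt\varepsilon$ in absolute value. The squares of all group sums have expected total $\mathbb E\sum_k\zeta_k^2$, because each new sign is independent of the preceding partial sum. So the expected number of closed groups is at most $n\varepsilon$.

Within a group, every interval sum has absolute value at most $2h+\Lambda\le3h$. Splitting the groups at the sign changes of $\tau$, and using $n\varepsilon\ge1$, we get

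$$\overline{\Big|\sum_k\zeta_k\xi_k\tau_k\Big|}\le3h\,(1+n\varepsilon+\overline J)\le Kn\Lambda\sqrt\varepsilon.\tag{10}$$

The queue increment $\Delta_k=\xi_k\tau_k/16+r_k$ satisfies $|\Delta_k|\le4\le\Lambda$ and $\Delta_k^2\ge1/512-r_k^2$. By Taylor's theorem,

$$\phi(Q_k+\Delta_k)-\phi(Q_k)\ge\frac{\zeta_k\xi_k\tau_k}{16}-\Lambda|r_k|-r_k^2+\frac{e^{-Q_k/\Lambda}}{1024e}.$$

Take expectations and average over cells and slots. The left side telescopes to at most zero, since the queues start empty. The mean of $Q_k$ is at most $\Lambda$, so the mean of $e^{-Q_k/\Lambda}$ is at least $1/e$ by Jensen's inequality. The means of $r_k^2$ and $|r_k|$ are at most $K\varepsilon$ and $K\sqrt\varepsilon$. With (10), this gives $1/(1024e^2)\le K\Lambda\sqrt\varepsilon$, which is (5).

*2) The line.* The claim is vacuous for bounded $V/R$. Otherwise choose $n=2^m\ge8$ to be a sufficiently small constant multiple of $\varepsilon^{-1/2}$, up to a factor of two. Divide time into windows of $n$ slots. The average expected value of $\sum_{k,t}L_k(t)$ over a window is at most $Kn^2\varepsilon\le1/32$. So, in expectation, at least half of the windows have this sum below $1/16$.

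Fix such a window and number its slots $0,\dots,n-1$. By property 2, $\sigma_k(t)=\mathbf 1\{k\le x_t\}$ for some integers $x_t$. Define

$$Z(k,t)=\sum_{s<t}\mathbf 1\{k\le x_s\}-t(1-k/n).$$

By property 3,

$$Q_k(t)=Q_k(0)+\tfrac18Z(k,t)+\sum_{s<t}r_k(s).\tag{11}$$

The function $Z$ is the discrepancy function of the points $(x_s,s)$. We use Halász's Riesz product [13] from his proof of Schmidt's theorem [14]. Its nonnegativity lets us bound the average backlog.

Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over the $n\times n$ grid. For a dyadic interval $I$ of length at least 2, let $h_I$ be $1$ on its first half, $-1$ on its second half and 0 elsewhere. The Haar function of $I\times I'$ is $h_I(k)h_{I'}(t)$. Call the rectangle *empty* if it contains no point $(x_s,s)$. For an empty rectangle only the term $tk/n$ of $Z$ contributes, so

$$\sum_{k,t}Z(k,t)h_I(k)h_{I'}(t)=\frac{|I|^2|I'|^2}{16n}.\tag{12}$$

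For $1\le j\le m-2$, let $f_j$ be the sum of the Haar functions of the empty dyadic rectangles of size $2^j\times2^{m-1-j}$. There are $2n$ rectangles of this size, and at least $n$ are empty. Hence $\langle Z,f_j\rangle\ge1/64$.

For $j_1<\dots<j_r$, consider $f_{j_1}\cdots f_{j_r}$ on a dyadic rectangle of size $2^{j_1}\times2^{m-1-j_r}$. Either the product vanishes there, or the rectangle is empty and the product is its Haar function up to sign. So the product sums to zero over $t$ for each $k$, and (12) gives

$$|\langle Z,f_{j_1}\cdots f_{j_r}\rangle|\le2^{-(j_r-j_1)}/32.$$

Thus $\Psi=\prod_j(1-f_j/5)$ is nonnegative and has mean 1 over $t$ for each $k$. Grouping its terms by $g=j_r-j_1$,

$$\langle Z,\Psi-1\rangle\le(m-2)\left(-\frac1{320}+\frac1{25\cdot32}\sum_{g\ge1}(6/5)^{g-1}2^{-g}\right)=-\frac{m-2}{640}.$$

Pair (11) with $\Psi-1$. The term $Q_k(0)$ contributes zero. The last term contributes at most $\frac2n\sum_{k,s}|r_k(s)|\le2(\sum_{k,s}r_k(s)^2)^{1/2}\le K$. Therefore

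$$0\le\langle Q,\Psi\rangle\le\langle Q,1\rangle-\frac{m-2}{5120}+K.$$

This bounds from below the mean backlog of half of the Fog Nodes, in an expected half of the windows. Since $m=\frac12\log_2(V/R)-O(1)$, (6) follows.
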